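# Linear Convergence and Nearly Linear Time Computation of the Quantum Rate-Distortion Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Saunderson and Fawzi compute the entanglement-assisted quantum rate-distortion function by inexact mirror descent and prove a sublinear convergence rate. We show that the same algorithm, run with geometrically decaying tolerances, converges linearly from any positive definite starting point. This holds for every full-rank source and every positive Lagrange multiplier, provided the distortion matrix commutes with no nontrivial observable of the output system. The entanglement fidelity distortion and almost every other distortion matrix satisfy this condition, and it cannot be dropped. For the entanglement fidelity distortion we also give an explicit rate, and we reduce the problem, up to an additive error $\varepsilon$, from $2n^2-n$ variables to $O(\log^4(n/\varepsilon))$ variables. Given the spectrum of any $n$-dimensional source, each value of this rate-distortion function can then be computed to within $\varepsilon$ in $O(n\log^2(n/\varepsilon))+\operatorname{polylog}(n/\varepsilon)$ real arithmetic operations.

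## 1 Introduction

The entanglement-assisted quantum rate-distortion function is the least rate of classical communication with which a quantum source can be reproduced within a prescribed distortion [1, 2]. For an $n\times n$ source state $\rho$, an $m$-dimensional output system $B$, and a positive semidefinite $mn\times mn$ distortion matrix $\Delta$, it equals
$$
R(D)=\min\{I(\sigma):\ \sigma\succeq0,\ \operatorname{tr}_B\sigma=\rho,\ \operatorname{tr}[\Delta\sigma]\le D\},\tag{1}
$$
where $I$ is the quantum mutual information.

He, Saunderson and Fawzi [3] solve the Lagrangian form of (1) by inexact mirror descent. For this problem, their main convergence theorem bounds the error of the average of the first $k$ iterates by $O(1/k)$ [3, Theorem 5.8 and Corollary 5.11]. For the entanglement fidelity distortion, they restrict (1) to a subspace of dimension $2n^2-n$ [3, Theorem 4.13]. Their experiments show linear convergence. However, they also show that the usual sufficient condition for it, relative strong convexity, fails.

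In this paper we prove linear convergence under an algebraic condition on $\Delta$. A classical optimal channel may stop using an output letter, and convergence can be slow at the parameter value where this happens. We show that a quantum optimal channel can abandon an output subspace only if the projector onto that subspace commutes with $\Delta$. Moreover, commutators with $\Delta$ bound the growth of the objective from below. For the entanglement fidelity distortion, we further show that the solution is described by two analytic functions of one variable, which leads to an algorithm with nearly linear running time.

**Related work.** Mirror descent for (1) is a quantum form of Blahut's algorithm [4] and is closely related to Hayashi's em algorithm [5]. Other iterative schemes appear in [6, 7]. In [3, Appendix C], eventual linear convergence of the exact iteration is derived from a local strong convexity hypothesis. That hypothesis is checked numerically for maximally mixed sources and discussed in the limit of large multipliers. For quantum channel capacities, linear rates are known under a global expansion condition [9]. For coherent information, Han and Li [10] obtain an eventual linear rate assuming a positive definite optimizer and a strict contraction. Here, positivity of the optimizer and growth of the objective are proved instead of assumed.

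The interior-point methods of [8] have logarithmic dependence on $1/\varepsilon$. For the entanglement fidelity distortion they work in the subspace of dimension $2n^2-n$, as does [3]. We know of no earlier method that combines a subquadratic cost in $n$ with polylogarithmic dependence on $1/\varepsilon$ for arbitrary spectra.

Our growth estimate uses the multivariate Golden–Thompson inequality of Sutter, Berta and Tomamichel [11]. It also uses Petz's proof of data processing [12], in the quantitative form due to Carlen and Vershynina [13]. The trace functional that we estimate appears in the remainder terms of Carlen and Lieb [14].

**Contributions.** Call $\Delta$ *irreducible* if it commutes with no nontrivial observable of $B$. We prove three groups of results.

- For irreducible $\Delta$, a full-rank source and a positive multiplier, the algorithm of [3] with geometrically decaying tolerances converges linearly (Theorem 5.1). The bound is global and concerns the last iterate. For the entanglement fidelity distortion, Theorem 5.3 gives an explicit rate for the symmetry-reduced algorithm.
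- Under the same assumptions on the problem, the solution is unique and positive definite (Proposition 4.1). The nontrivial part of the rate-distortion curve is real analytic and strictly convex (Corollary 4.4).
- For the entanglement fidelity distortion and any source with $r$ distinct eigenvalues, $R(D)$ can be computed from the spectrum to within $\varepsilon$ in $O(r\log^2(n/\varepsilon))+\operatorname{polylog}(n/\varepsilon)$ real arithmetic operations (Theorem 6.5). This bound is uniform in $D$ and in the source.

### 1.1 Outline

Sections 2 and 3 fix notation and describe the problem and the algorithm. Section 4 studies the solution, and Section 5 proves the linear rates. Section 6 contains the dimension reduction and the complexity bound. Section 7 concludes. Two auxiliary lemmas are proved in Appendix A.

## 2 Preliminaries

### 2.1 Notation

We write $\mathbb H^n$ for the Hermitian $n\times n$ matrices, $\mathbb I$ for the identity, and $\|\cdot\|_p$ for the Schatten norms. A state is a positive semidefinite matrix of unit trace. A matrix $\sigma$ on $BR=\mathbb C^m\otimes\mathbb C^n$ has marginals $\sigma_B=\operatorname{tr}_R\sigma$ and $\sigma_R=\operatorname{tr}_B\sigma$. We assume $m,n\ge2$, and logarithms are natural. For $\sigma\succ0$, define the norm
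$$
\|X\|_\sigma^2=\operatorname{tr}[\sigma^{1/2}X^\dagger\sigma^{1/2}X].
$$

### 2.2 Quantum information theory

Let $S(X)=-\operatorname{tr}[X\log X]$, $S(X\|Y)=\operatorname{tr}[X(\log X-\log Y)]$, and
$$
\bar S(X\|Y)=S(X\|Y)-\operatorname{tr}X+\operatorname{tr}Y\ \ge 0.
$$
We use data processing and the Pinsker, Araki–Lieb and Golden–Thompson inequalities without further comment [15, 16]. We also use three other standard results.

- The Gibbs principle states that $\operatorname{tr}[\omega(\log\omega-Y)]\ge-\log\operatorname{tr}e^Y$ for every state $\omega$ and Hermitian $Y$.
- By Fannes' inequality, the entropies of two $N$-dimensional states at trace distance at most $t\le1/2$ differ by $O(t\log(N/t))$.
- By Lieb's theorem [17], $X\mapsto\operatorname{tr}\exp(Y+\log X)$ is concave on positive definite matrices for Hermitian $Y$.

**Fact 2.1** ([11, Corollary 3.3]). For Hermitian $Y_1,Y_2,Y_3$ and $p\ge1$,
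$$
\|e^{Y_1+Y_2+Y_3}\|_p\le\sup_{t\in\mathbb R}\big\|e^{(1+it)Y_1}e^{(1+it)Y_2}e^{(1+it)Y_3}\big\|_p .
$$

The next lemma is a classical comparison of Birgé and Massart [18], transferred to matrices by the device of Nussbaum and Szkoła [19].

**Lemma 2.2.** For states $\omega$ and $\tau\succ0$,
$$
S(\omega\|\tau)\le\big(2+\log(1/\lambda_{\min}(\tau))\big)\,\|\omega^{1/2}-\tau^{1/2}\|_2^2 .
$$

*Proof.* See Appendix A.1. ∎

## 3 Problem definition

Let $\mathcal C=\{\sigma\succeq0:\sigma_R=\rho\}$. This is the set of states obtained by applying a channel to one half of a purification of $\rho$. On $\mathcal C$ we have $I(\sigma)=S(\sigma_B)+S(\rho)-S(\sigma)$, which is convex. For a multiplier $\kappa\ge0$, consider
$$
\tilde R(\kappa)=\min_{\sigma\in\mathcal C}f(\sigma),\qquad f(\sigma)=I(\sigma)+\kappa\operatorname{tr}[\Delta\sigma].\tag{QRD}
$$
The minimax theorem gives
$$
R(D)=\sup_{\kappa\ge0}\,\{\tilde R(\kappa)-\kappa D\}.\tag{2}
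$$
Except in Theorem 6.5 and the remark after it, we assume that $\rho\succ0$ and $\kappa>0$.

### 3.1 Inexact mirror descent

Given $\sigma^0\succ0$ and tolerances $\varepsilon_k\ge0$, Algorithm 3 of [3] produces $\nu^{k+1}\in\mathbb H^n$ and $\tilde\sigma^{k+1}\in\mathcal C$ such that
$$
\sigma^{k+1}=\exp\big(\log\sigma_B^k\otimes\mathbb I-\mathbb I\otimes\nu^{k+1}-\kappa\Delta\big),\qquad \bar S(\tilde\sigma^{k+1}\|\sigma^{k+1})\le\varepsilon_k.\tag{3}
$$
Exact mirror descent is the case $\varepsilon_k=0$. Our analysis uses only (3). We write $\tau^k=\sigma_B^k/\operatorname{tr}\sigma^k$. After shifting $\nu^{k+1}$ by a multiple of $\mathbb I$, we may replace $\sigma_B^k$ by $\tau^k$ in (3).

### 3.2 Irreducible distortion matrices

**Definition 3.1.** The matrix $\Delta$ is *irreducible* if every $X\in\mathbb H^m$ with $[\Delta,X\otimes\mathbb I]=0$ is a multiple of $\mathbb I$.

**Example 3.2.** Choose a basis in which $\rho=\operatorname{diag}(\lambda)$, and let $\psi=\sum_i\sqrt{\lambda_i}\,e_i\otimes e_i$. The *entanglement fidelity distortion* has $m=n$ and $\Delta=\mathbb I-\psi\psi^\dagger$. If $X\otimes\mathbb I$ commutes with $\Delta$, then $(X\otimes\mathbb I)\psi=x\psi$ for a scalar $x$. Since every $\lambda_i$ is positive, $X=x\mathbb I$. Thus $\Delta$ is irreducible.

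**Remark 3.3.** Almost every $\Delta$ is irreducible. Indeed, reducibility means that the Gram determinant of the map $X\mapsto[\Delta,X\otimes\mathbb I]$ on traceless Hermitian matrices vanishes. This determinant is a polynomial in $\Delta$. It is nonzero at $\operatorname{diag}(1,\dots,m)\otimes e_1e_1^\top+\mathbf 1\mathbf 1^\top\otimes e_2e_2^\top$.

## 4 Structure of the solution

### 4.1 Uniqueness and full rank

**Proposition 4.1.** If $\Delta$ is irreducible, then (QRD) has a unique solution $\sigma^*$, and $\sigma^*\succ0$. With $\tau^*=\sigma_B^*$, there is $\nu^*\in\mathbb H^n$ such that
$$
\log\sigma^*=\log\tau^*\otimes\mathbb I-\mathbb I\otimes\nu^*-\kappa\Delta,\qquad \tilde R(\kappa)=S(\rho)-\operatorname{tr}[\rho\nu^*].\tag{4}
$$

*Proof.* Let $\sigma$ be a solution, let $P$ be the support projector of $\sigma_B$, and put $\Pi=P\otimes\mathbb I$. Then $\sigma=\Pi\sigma\Pi$.

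We first show that $\Pi$ is the support projector of $\sigma$. Let $\omega=\sigma_B\otimes\rho$ and $\sigma_t=(1-t)\sigma+t\omega$. The marginals of $\sigma_t$ do not depend on $t$, and
$$
S(\sigma_t)=(1-t)\big(S(\sigma)+S(\sigma\|\sigma_t)\big)+t\big(S(\omega)+S(\omega\|\sigma_t)\big).
$$
Hence $f(\sigma_t)-f(\sigma)\le-tS(\omega\|\sigma_t)+O(t)$. If $\sigma$ had smaller support than $\omega$, then $S(\omega\|\sigma_t)\to\infty$ as $t\downarrow0$, which contradicts optimality.

Next suppose that $Y=(\mathbb I-\Pi)\Delta\Pi$ is nonzero. By the first step, $\operatorname{tr}[Y^\dagger Y\sigma]>0$. Since $Y\sigma=(\mathbb I-\Pi)Y\sigma\Pi$, we have $\operatorname{tr}_B[Y\sigma]=0$. The matrix $(\mathbb I-tY)\sigma(\mathbb I-tY)^\dagger$ therefore has $R$-marginal $\rho_t=\rho+O(t^2)$. Conjugating it by $\mathbb I\otimes\rho^{1/2}\rho_t^{-1/2}$ gives a feasible point
$$
\omega_t=\sigma-t(Y\sigma+\sigma Y^\dagger)+O(t^2).
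$$
Because $Y^\dagger\sigma=0$, this point is within $O(t^2)$ of $U_t\sigma U_t^\dagger$, where $U_t=e^{-t(Y-Y^\dagger)}$ is unitary. Fannes' inequality gives $S(\omega_t)=S(\sigma)+o(t)$.

Pinching $(\omega_t)_B$ by $\{P,\mathbb I-P\}$ gives $\sigma_B+O(t^2)$ and does not decrease entropy. Hence $S((\omega_t)_B)\le S(\sigma_B)+o(t)$. Altogether,
$$
f(\omega_t)\le f(\sigma)-2\kappa t\operatorname{tr}[Y^\dagger Y\sigma]+o(t),
$$
again a contradiction. So $\Pi$ commutes with $\Delta$. Irreducibility gives $P=\mathbb I$, and thus $\sigma\succ0$.

If there were two solutions, the solutions on the line through them would form a closed segment with positive definite endpoints. The function $f$ is analytic near these endpoints, so it would stay constant beyond them, a contradiction. Finally, (4) is the first-order optimality condition together with the resulting value of $f$. ∎

### 4.2 Growth of the objective

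The following inequality brings commutators into the analysis. The isometry in its proof is Petz's [12], and identity (5) is from [13].

**Lemma 4.2.** Let $\sigma\succ0$, $\tau=\sigma_B$ and $W=\log\sigma-\log\tau\otimes\mathbb I$. For every $X\in\mathbb H^m$,
$$
\|X\|_\tau^2-\|X\otimes\mathbb I\|_\sigma^2\ \ge\ \frac1{\pi^2}\,\big\|[W,X\otimes\mathbb I]\big\|_\sigma^2 .
$$

*Proof.* We use Hilbert–Schmidt inner products. The map $V(Z\tau^{1/2})=(Z\otimes\mathbb I)\sigma^{1/2}$ is an isometry. The positive definite operators $\mathcal M(Z)=\sigma Z\sigma^{-1}$ and $\mathcal M_0(Z)=\tau Z\tau^{-1}$ satisfy $V^\dagger\mathcal MV=\mathcal M_0$, since both sides have quadratic form $\operatorname{tr}[\tau ZZ^\dagger]$ at $Z\tau^{1/2}$.

Put $\xi=X\tau^{1/2}$ and $\zeta_t=(\mathcal M+t)^{-1}V\xi-V(\mathcal M_0+t)^{-1}\xi$ for $t\ge0$. Expanding gives
$$
\langle\zeta_t,(\mathcal M+t)\zeta_t\rangle=\langle V\xi,(\mathcal M+t)^{-1}V\xi\rangle-\langle\xi,(\mathcal M_0+t)^{-1}\xi\rangle.\tag{5}
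$$
We have $\|X\|_\tau^2=\langle\xi,\mathcal M_0^{1/2}\xi\rangle$ and $\|X\otimes\mathbb I\|_\sigma^2=\langle V\xi,\mathcal M^{1/2}V\xi\rangle$. The formula $\sqrt x=\frac1\pi\int_0^\infty\sqrt t\,\big(\frac1t-\frac1{x+t}\big)\,dt$ therefore yields
$$
\|X\|_\tau^2-\|X\otimes\mathbb I\|_\sigma^2=\frac1\pi\int_0^\infty\sqrt t\,\langle\zeta_t,(\mathcal M+t)\zeta_t\rangle\,dt .
$$
Similarly, $\log x=\int_0^\infty\big(\frac1{1+t}-\frac1{x+t}\big)\,dt$ yields
$$
\int_0^\infty\zeta_t\,dt=V(\log\mathcal M_0)\xi-(\log\mathcal M)V\xi=-[W,X\otimes\mathbb I]\,\sigma^{1/2}.
$$
Let $z_t$ be the coordinate of $\zeta_t$ along an eigenvector of $\mathcal M$ with eigenvalue $x$. Since $\int_0^\infty\frac{dt}{\sqrt t(x+t)}=\pi/\sqrt x$, the Cauchy–Schwarz inequality gives
$$
\frac1\pi\int_0^\infty\sqrt t\,(x+t)|z_t|^2\,dt\ \ge\ \frac{\sqrt x}{\pi^2}\Big|\int_0^\infty z_t\,dt\Big|^2 .
$$
Summing over an orthonormal eigenbasis of $\mathcal M$ proves the claim. ∎

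For irreducible $\Delta$, define
$$
\mu=\frac{\kappa^2}{\pi^2}\min\Big\{\big\|[\Delta,X\otimes\mathbb I]\big\|_{\sigma^*}^2:\ X\in\mathbb H^m,\ \operatorname{tr}[\tau^*X]=0,\ \|X\|_{\tau^*}=1\Big\}.\tag{6}
$$
Irreducibility gives $\mu>0$. At $\sigma=\sigma^*$, equation (4) shows that $[W,X\otimes\mathbb I]=-\kappa[\Delta,X\otimes\mathbb I]$. Lemma 4.2 then implies $\mu\le1$ and
$$
\|X\|_{\tau^*}^2-\|X\otimes\mathbb I\|_{\sigma^*}^2\ \ge\ \mu\big(\|X\|_{\tau^*}^2-\operatorname{tr}[\tau^*X]^2\big)\qquad\text{for all }X\in\mathbb H^m.\tag{7}
$$
Here we used that neither side of (7) changes when a multiple of $\mathbb I$ is added to $X$. We now turn this quadratic inequality into a global one.

**Theorem 4.3.** Let $\Delta$ be irreducible. For every $\omega\in\mathcal C$ and every state $\tau\succ0$ on $B$,
$$
f(\omega)+S(\omega_B\|\tau)-\tilde R(\kappa)\ \ge\ \frac\mu2\,\big\|\tau^{1/2}-(\tau^*)^{1/2}\big\|_2^2.\tag{8}
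$$
If $\tau$ and $\tau^*$ are diagonal, then $\mu$ may be replaced by any positive constant for which (7) holds for all diagonal $X$.

*Proof.* Put $Y=\log\sigma^*+(\log\tau-\log\tau^*)\otimes\mathbb I$. By (4) and the Gibbs principle,
$$
f(\omega)+S(\omega_B\|\tau)-\tilde R(\kappa)=\operatorname{tr}[\omega(\log\omega-Y)]\ge-\log\operatorname{tr}e^Y\ge1-\operatorname{tr}e^Y.\tag{9}
$$
Apply Fact 2.1 with $p=4$ to $\frac14\log\sigma^*$, $-\frac14\log\tau^*\otimes\mathbb I$ and $\frac14\log\tau\otimes\mathbb I$. This gives
$$
\operatorname{tr}e^Y\le\sup_t\|X_t\otimes\mathbb I\|_{\sigma^*}^2,\qquad X_t=(\tau^*)^{-(1+it)/4}\,\tau^{1/2}\,(\tau^*)^{-(1-it)/4}.
$$
Each $X_t$ is Hermitian, and it is diagonal if $\tau$ and $\tau^*$ are. Direct computation shows that
$$
\|X_t\|_{\tau^*}^2=\operatorname{tr}\tau=1,\qquad \operatorname{tr}[\tau^*X_t]=\operatorname{tr}[(\tau^*)^{1/2}\tau^{1/2}]=:\alpha\in[0,1].
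$$
By (7), $1-\operatorname{tr}e^Y\ge\mu(1-\alpha^2)\ge\mu(1-\alpha)$, which is the right side of (8). ∎

**Corollary 4.4.** Let $\Delta$ be irreducible and $\beta=\lambda_{\min}(\tau^*)$.

(i) Every $\omega\in\mathcal C$ satisfies
$$
S(\omega\|\sigma^*)\le\Big(1+\frac{4+2\log(1/\beta)}{\mu}\Big)\big(f(\omega)-\tilde R(\kappa)\big).
$$

(ii) On the open interval where $D>\min_{\sigma\in\mathcal C}\operatorname{tr}[\Delta\sigma]$ and $R(D)>0$, the function $R$ is real analytic and $R''>0$.

*Proof.* By continuity, we may assume $\omega\succ0$ in (i). The equality in (9) with $\tau=\tau^*$ reads $S(\omega\|\sigma^*)=f(\omega)-\tilde R(\kappa)+S(\omega_B\|\tau^*)$. Bound the last term by Lemma 2.2, and then use (8) with $\tau=\omega_B$.

By (i) and Pinsker's inequality, the Hessian $\mathsf H$ of $f$ at $\sigma^*$, restricted to $\ker\operatorname{tr}_B$, is positive definite. The implicit function theorem shows that $\sigma^*$ is analytic in $\kappa>0$. Let $\Delta_0$ be the orthogonal projection of $\Delta$ onto $\ker\operatorname{tr}_B$. It is nonzero, since otherwise $\Delta$ would have the reducible form $\mathbb I\otimes Z$. Hence $D(\kappa)=\operatorname{tr}[\Delta\sigma^*]$ has derivative $-\langle\Delta_0,\mathsf H^{-1}\Delta_0\rangle<0$.

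For $D$ in the stated interval, any subgradient $-\kappa$ of $R$ is negative. A minimizer in (1) then solves (QRD) and has distortion exactly $D$. Thus $-R'$ is the inverse function of $\kappa\mapsto D(\kappa)$, which proves (ii). ∎

### 4.3 Entanglement fidelity distortion

We now specialize to Example 3.2. Put $\kappa_0=\min\{\kappa,1\}$, and fix any number $\Lambda$ with
$$
\Lambda\ge1+\kappa+\log(1/\kappa_0)+\log(1/\lambda_{\min}).\tag{10}
$$
Set $L=8\Lambda$. Note that $\Lambda\ge2+\log(1/\lambda_{\min})$, $n\le e^\Lambda$ and $\kappa\ge e^{-\Lambda}$.

For positive vectors $q,w\in\mathbb R^n$, let
$$
\sigma(q,w)=\exp\big(\operatorname{diag}(\log q)\otimes\mathbb I+\mathbb I\otimes\operatorname{diag}(\log w)+\kappa\psi\psi^\dagger\big).
$$
Write $a_i=\log(q_iw_i)$, $A=\operatorname{diag}(a)$, $v=(\sqrt{\lambda_i})_i$ and $H=A+\kappa vv^\top$. As in [3], the matrix $\sigma(q,w)$ is block diagonal. It equals $e^H$ on the span of the vectors $e_i\otimes e_i$, and it has eigenvalue $q_iw_j$ on $e_i\otimes e_j$ for $i\ne j$. Define
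$$
M(t)=v^\top e^{tH}v,\qquad F(z)=\kappa e^z+\kappa^2\int_0^1se^{sz}M(1-s)\,ds .
$$
Two applications of Duhamel's formula give
$$
e^H=e^A+\kappa\int_0^1e^{sA}vv^\top e^{(1-s)A}\,ds+\kappa^2\iint_{s,s'\ge0,\ s+s'\le1}M(1-s-s')\,e^{sA}vv^\top e^{s'A}\,ds\,ds'.
$$
Thus $e^H\ge e^A$ entrywise and $(e^H)_{ii}=e^{a_i}+\lambda_iF(a_i)$. The marginals of $\sigma=\sigma(q,w)$ are diagonal, with
$$
(\sigma_B)_{ii}=q_i\sum_jw_j+\lambda_iF(a_i),\qquad(\sigma_R)_{ii}=w_i\sum_jq_j+\lambda_iF(a_i).\tag{11}
$$
We also record that, for $x>0$,
$$
\frac1{(2+x)^2}\le\int_0^1se^{-sx}\,ds=\frac{1-(1+x)e^{-x}}{x^2}\le\frac1{x^2}.\tag{12}
$$
The lower bound follows from $e^x\ge1+x+x^2/2$.

**Lemma 4.5.** The solution has the form $\sigma^*=\sigma(q,w)$ with $\tau^*=\operatorname{diag}(q)$. Put $\Phi=M(1)=1-\operatorname{tr}[\Delta\sigma^*]$ and $c=\sum_i\lambda_iF(a_i)$. Then
$$
q_i=\lambda_iF(a_i)/c,\qquad w_i=\lambda_i(1-F(a_i)).\tag{13}
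$$
Moreover, $(1-e^{-\kappa})\Phi\le c<1$ and $-L\mathbb I\preceq A\preceq H\preceq0$.

*Proof.* The problem is invariant under conjugation by $U\otimes\bar U$ for diagonal unitaries $U$, as observed in [3]. By uniqueness, $\sigma^*$ is invariant too. So $\tau^*$ is diagonal, and by (4) so is $\nu^*$. This gives the stated form, with $\log w_i=-\nu_{ii}^*-\kappa$.

The second equation in (11) gives the formula for $w_i$. In particular $F(a_i)<1$ and $\sum_jw_j=1-c$. The first equation then gives the formula for $q_i$. By the Golden–Thompson inequality,
$$
\operatorname{tr}e^A\le\operatorname{tr}[e^He^{-\kappa vv^\top}]=\operatorname{tr}e^H-(1-e^{-\kappa})\Phi .
$$
Since $c=\operatorname{tr}e^H-\operatorname{tr}e^A$, this is the lower bound on $c$.

As $\sigma^*\preceq\mathbb I$, we have $H\preceq0$, and so $\Phi\le M(t)\le1$ on $[0,1]$. The feasible point $e_1e_1^\top\otimes\rho$ has objective value $\kappa(1-\lambda_1^2)$, so $\Phi\ge\lambda_{\min}^2$.

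It remains to bound $x=-a_i$. If $x\le2\kappa+2$, then $x\le L$. Otherwise (12) gives $F(a_i)\le\kappa e^{-x}+\kappa^2/x^2\le1/2$. Using (12), (13) and $(2+x)^2\le6e^{x/2}$, we find
$$
e^{-x}=\frac{\lambda_i^2F(a_i)(1-F(a_i))}c\ge\frac{\lambda_{\min}^4\kappa^2}{2(2+x)^2}\ge\frac{\lambda_{\min}^4\kappa^2}{12}\,e^{-x/2}.
$$
Hence $x\le2\log\big(12/(\lambda_{\min}^4\kappa^2)\big)\le L$. ∎

**Lemma 4.6.** For diagonal $X$, inequality (7) holds with $\mu$ replaced by
$$
\mu'=\frac{\kappa^2(1-e^{-\kappa})\Phi^2}{2(2+L)^2}.
$$

*Proof.* Shift $X$ so that $v^\top Xv=0$, and put $u=Xv$. Since $X$ commutes with $\tau^*$, the left side of (7) equals
$$
\tfrac12\big\|[(\sigma^*)^{1/2},X\otimes\mathbb I]\big\|_2^2=\tfrac12\big\|[e^{H/2},X]\big\|_2^2 .
$$
For $s,s'\in[-L,0]$, the inequality $1-e^{-y}\ge y/(1+y)$ gives $|e^{s/2}-e^{s'/2}|\ge e^{s/2}|s-s'|/(2+L)$. In an eigenbasis of $H$, this shows that
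$$
\|[e^{H/2},X]\|_2\ge\|e^{H/2}[H,X]\|_2/(2+L).
$$
The matrix $[H,X]=\kappa(vu^\top-uv^\top)$ maps $u$ to $\kappa\|u\|^2v$. Hence $\|e^{H/2}[H,X]\|_2^2\ge\kappa^2\Phi\|u\|^2$. Finally, (13) gives $\lambda_i\ge cq_i$, so $\|u\|^2\ge c\|X\|_{\tau^*}^2$. The lower bound on $c$ completes the proof. ∎

## 5 Linear convergence

We now prove the main convergence result. Write $E_k=S(\tau^*\|\tau^k)$.

**Theorem 5.1.** Let $\Delta$ be irreducible, $\rho\succ0$ and $\kappa>0$. Consider (3) with any $\sigma^0\succ0$ and summable tolerances. With $\mu$ as in (6) and $\beta=\lambda_{\min}(\tau^*)$, set
$$
\theta=\frac{\mu\beta}{8\,(1+E_0+\sum_i\varepsilon_i)}\in(0,1).
$$
Then, for all $k\ge0$,
$$
f(\tilde\sigma^{k+1})-\tilde R(\kappa)\le(1-\theta)^kE_0+\sum_{i=0}^{k-1}(1-\theta)^{k-1-i}\varepsilon_i+\varepsilon_k.\tag{14}
$$
In particular, if $\varepsilon_k=O(\xi^k)$ for some $\xi\in(0,1)$, then $f(\tilde\sigma^k)\to\tilde R(\kappa)$ and $\tilde\sigma^k\to\sigma^*$ linearly.

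*Proof.* For $\omega\in\mathcal C$, equation (3) gives
$$
\bar S(\omega\|\sigma^{k+1})=f(\omega)+S(\omega_B\|\tau^k)+c_k,
$$
where $c_k$ does not depend on $\omega$. Subtracting the cases $\omega=\sigma^*$ and $\omega=\tilde\sigma^{k+1}$, we obtain
$$
\bar S(\sigma^*\|\sigma^{k+1})+\Big(f(\tilde\sigma^{k+1})+S(\tilde\sigma_B^{k+1}\|\tau^k)-\tilde R(\kappa)\Big)\le E_k+\varepsilon_k.\tag{15}
$$
In particular, $f(\tilde\sigma^{k+1})-\tilde R(\kappa)\le E_k+\varepsilon_k$.

With $z=\operatorname{tr}\sigma^{k+1}$, data processing gives $\bar S(\sigma^*\|\sigma^{k+1})\ge E_{k+1}+z-1-\log z\ge E_{k+1}$. Applying Theorem 4.3 to the second term of (15) yields
$$
E_{k+1}\le E_k-\frac\mu2\,d_k^2+\varepsilon_k,\qquad d_k=\big\|(\tau^k)^{1/2}-(\tau^*)^{1/2}\big\|_2.\tag{16}
$$
Thus $E_k\le\bar E:=E_0+\sum_i\varepsilon_i$ for all $k$.

If $d_k^2\le\beta/4$, then $\lambda_{\min}(\tau^k)\ge\beta/4$, and Lemma 2.2 gives $E_k\le(2+\log(4/\beta))d_k^2\le4d_k^2/\beta$. Otherwise $E_k\le\bar E\le4\bar Ed_k^2/\beta$. In both cases $d_k^2\ge\beta E_k/(4(1+\bar E))$. Therefore $E_{k+1}\le(1-\theta)E_k+\varepsilon_k$, which proves (14). Convergence of the iterates follows from Corollary 4.4(i) and Pinsker's inequality. ∎

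The next example, a classical binary source at its critical multiplier, shows that irreducibility cannot be dropped.

**Example 5.2.** Let $\rho=\operatorname{diag}(2/3,1/3)$ and $\kappa=\log2$, and let $\Delta$ project onto the span of $e_1\otimes e_2$ and $e_2\otimes e_1$. The exact iteration with $\tau^k=\operatorname{diag}(1-s_k,s_k)$ and $s_0\in(0,1)$ reads $1/s_{k+1}=1/s_k+(1-s_k)/2$. Hence $s_k\sim2/k$. The minimum of $f(\omega)+S(\omega_B\|\operatorname{diag}(1-s,s))$ over $\mathcal C$ is
$$
G(s)=-\tfrac23\log\tfrac{2-s}2-\tfrac13\log\tfrac{1+s}2=G(0)+\tfrac14s^2+O(s^3).
$$
It follows that $f(\sigma^k)-\tilde R(\kappa)\ge G(s_k)-G(0)\sim1/k^2$.

For the entanglement fidelity distortion, the dependence on $\mu$ and $\beta$ can be removed. We use the initialization of [3] and diagonal dual variables, as in the symmetry-reduced version of their algorithm.

**Theorem 5.3.** Consider the entanglement fidelity distortion with $\rho\succ0$, $\kappa>0$ and $\Lambda$ as in (10). Let $D=\operatorname{tr}[\Delta\sigma^*]$. Suppose that $\sigma^0=\rho\otimes\rho$, that every $\nu^k$ is diagonal, and that $\varepsilon_k\le\lambda_{\min}/6$. Then $E_0\le\Lambda$, and (14) holds with
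$$
\theta=\frac{\kappa^2(1-e^{-\kappa})(1-D)^2}{3000\,\Lambda^3}.
$$

*Proof.* We have $E_0=S(\tau^*\|\rho)\le\log(1/\lambda_{\min})\le\Lambda$. We show by induction that $\tau^k$ is diagonal and $\tau^k\succeq e^{-L}\mathbb I$. This holds for $\tau^0=\rho$.

Write $\tau^k=\operatorname{diag}(q)$ and $\sigma^{k+1}=\sigma(q,w)$, and let $a,A,H,M,F$ refer to this pair. By data processing, $\bar S(\rho\|\sigma_R^{k+1})\le\lambda_{\min}/6$. Since $y-1-\log y>1/6$ outside $[1/2,2]$, we get
$$
\lambda_i/2\le(\sigma_R^{k+1})_{ii}\le2\lambda_i .
$$
The upper bound gives $\operatorname{tr}\sigma^{k+1}\le2$. So $e^H\preceq2\mathbb I$, and $M(t)\ge M(1)/2$ on $[0,1]$. The lower bound and (11) show that each $i$ satisfies
$$
w_i\ge\lambda_i/4\qquad\text{or}\qquad F(a_i)\ge1/4.\tag{17}
$$

The entrywise inequality $e^H\ge e^A$ gives $M(1)\ge\lambda_jq_jw_j$ for every $j$. Convexity of $s\mapsto\operatorname{tr}e^{A+svv^\top}$ gives $\kappa M(1)\ge\operatorname{tr}e^H-\operatorname{tr}e^A\ge\lambda_jF(a_j)$. Choosing $j$ with $q_j\ge1/n\ge\lambda_{\min}$ and using (17), we find
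$$
M(1)\ge\frac{\lambda_{\min}^3}{4(1+\kappa)}.
$$
In the first case of (17), the induction hypothesis gives $a_i\ge-9\Lambda$. By (12),
$$
F(a_i)\ge\frac{\kappa^2M(1)}{2(2+9\Lambda)^2}\ge\frac{\kappa_0^2\lambda_{\min}^3}{1600\Lambda^2}.
$$
The last bound also holds in the second case of (17). By (11) and $\Lambda\ge2$,
$$
\tau_{ii}^{k+1}\ge\frac{\lambda_iF(a_i)}2\ge\frac{e^{4-4\Lambda}}{3200\Lambda^2}\ge e^{-8\Lambda}.
$$
This completes the induction.

Lemma 2.2 now gives $d_k^2\ge E_k/(2+L)$. By Lemma 4.6 and the diagonal case of Theorem 4.3, inequality (16) holds with $\mu'$ in place of $\mu$. Since $2+L\le9\Lambda$, we have $\mu'/(2(2+L))\ge\theta$. We conclude as in Theorem 5.1. ∎

**Remark 5.4.** Suppose that $1\le\kappa=O(\log n)$, that $\lambda_{\min}\ge n^{-O(1)}$, and that $D$ is bounded away from $1$. With $\varepsilon_k\le2^{-k}\lambda_{\min}/6$, accuracy $\varepsilon$ is reached after $O(\log^3n\cdot\log(\varepsilon^{-1}\log n))$ outer iterations.

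## 6 Efficient algorithm

The rate in Theorem 5.3 deteriorates as $\kappa\to0$ or $D\to1$, and each iteration still involves an $n\times n$ matrix exponential. This section removes both limitations for the task of computing $R(D)$. Throughout, $\Delta$ is the entanglement fidelity distortion, and all implied constants are absolute.

### 6.1 Dimension reduction

Put $x_i=\log(\lambda_{\max}/\lambda_i)$ and $x_{\max}=\max_ix_i\le\Lambda$, and define
$$
\delta(x)=\frac{\min\{x+e^{-\Lambda},1\}}{2500L^2}.
$$

**Lemma 6.1.** Let $\sigma^*=\sigma(q,w)$ be as in Lemma 4.5. There are real functions $g^*>0$ and $h^*$ on $[0,x_{\max}]$ such that
$$
q_i=\lambda_ig^*(x_i),\qquad w_i=\lambda_ie^{h^*(x_i)},\qquad|\log g^*|\le L,\qquad|h^*|\le L .
$$
For each $y\in[0,x_{\max}]$, both functions extend holomorphically to the disc $|x-y|\le\delta(y)$. On this disc,
$$
|g^*(x)/g^*(y)-1|\le\tfrac1{10},\qquad|h^*(x)-h^*(y)|\le\tfrac1{10}.
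$$

*Proof.* Define
$$
K(z)=e^{-z}F(z)=\kappa+\kappa^2\int_0^1(1-t)e^{-tz}M(t)\,dt,\qquad\Gamma(z)=K(z)(1-F(z)).
$$
On the real line, $F$ increases from $0$ to $\infty$, while $K$ is positive and decreases from $\infty$. So $\Gamma$ takes each positive value exactly once, and it is decreasing where it is positive. Define $a(x)$ by
$$
\Gamma(a(x))=c\,\lambda_{\max}^{-2}\,e^{2x}.\tag{18}
$$
Multiplying the two equations in (13) shows that $a(x_i)=a_i$. Set $g^*=F(a)/c$ and $h^*=\log(1-F(a))$. The functions $a$, $g^*$ and $h^*$ are monotone. Lemma 4.5 gives $q_i,w_i\in[e^{-L},1]$, so $a\in[-L,0]$ and $|\log g^*|,|h^*|\le L$ on the whole interval.

Fix $y$, and put $z_0=a(y)$ and $\vartheta=-K'(z_0)/K(z_0)\in(0,1)$. We first show that
$$
\vartheta\ge\frac{\min\{y+\kappa,1\}}{12L^2}.\tag{19}
$$
Let $\varphi(t)=e^{-tz_0}M(t)$ and $J_l=\int_0^1t^l(1-t)\varphi(t)\,dt$, so that $1/\vartheta=1/(\kappa J_1)+J_0/J_1$. Since $H\succeq-L\mathbb I$ and $z_0\le0$, the function $e^{Lt}\varphi(t)$ is nondecreasing, and it equals $1$ at $t=0$. Therefore
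$$
J_1\ge\int_0^1t(1-t)e^{-Lt}\,dt\ge\frac1{L^2}-\frac2{L^3}\ge\frac1{2L^2},\qquad
\frac{J_0}{J_1}\le\frac{\int_0^1(1-t)e^{-Lt}\,dt}{\int_0^1t(1-t)e^{-Lt}\,dt}\le2L .
$$
The second chain uses that a nondecreasing reweighting cannot lower the mean of $t$. Hence $\vartheta\ge\kappa_0/(3L^2)$, which proves (19) for $\kappa\ge1/4$.

If $\kappa<1/4$, then $F\le2\kappa\le1/2$ on $(-\infty,0]$. By (18) and convexity of $\log K$,
$$
2y=\log\Gamma(z_0)-\log\Gamma(a(0))\le\vartheta L-\log(1-2\kappa)\le\vartheta L+4\kappa .
$$
Thus $y+\kappa\le\vartheta L/2+3\kappa\le12L^2\vartheta$, and (19) follows.

We next invert $\Gamma$ near $z_0$. Put
$$
b=|\Gamma'(z_0)|=|K'(z_0)|\,(1-F(z_0))+K(z_0)F'(z_0)\ \ge\ \vartheta\,\Gamma(z_0).
$$
Both $F(z)$ and $K(-z)$ are integrals of $e^{sz}$ against positive measures on $[0,1]$. For $|z-z_0|\le1$, this gives
$$
|F'|,|F''|\le eF'(z_0),\qquad|K'|,|K''|\le e|K'(z_0)|,\qquad|K|\le eK(z_0),
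$$
and also $|1-F|\le1-F(z_0)+eF'(z_0)$. Consequently, on this disc,
$$
|\Gamma''|=|K''(1-F)-2K'F'-KF''|\le4e^2b\le30b .
$$
On the circle $|z-z_0|=1/30$, the function $\Gamma$ therefore differs from its linearization at $z_0$ by at most $b/60$. By Rouché's theorem, whenever $|\zeta-\Gamma(z_0)|<b/60$, the equation $\Gamma(z)=\zeta$ has exactly one solution inside the circle. This solution is simple, so it is holomorphic in $\zeta$, and it is real for real $\zeta$.

If $|x-y|\le\delta(y)$, then $|x-y|<\vartheta/180$ by (19). The right side of (18) then differs from $\Gamma(z_0)$ by at most $3|x-y|\,\Gamma(z_0)<b/60$. So $a$ extends holomorphically to this disc, with $|a-z_0|<1/30$.

Finally, $F(a)/F(z_0)$ and $K(a)/K(z_0)$ are within $e^{1/30}-1<1/25$ of $1$. By (18),
$$
h^*(x)-h^*(y)=2(x-y)-\log\big(K(a(x))/K(z_0)\big).
$$
The stated extensions and bounds follow. ∎

Define a mesh by $y_0=0$ and $y_{j+1}=y_j+\delta(y_j)/4$, and keep the cells $[y_j,y_{j+1})$ with $y_j\le x_{\max}$. The numbers $y_j+e^{-\Lambda}$ grow by the factor $1+10^{-4}L^{-2}$ until they reach $1$, and by the increment $10^{-4}L^{-2}$ afterwards. Hence there are $O(\Lambda^3)$ cells. On cell $j$ we use the coordinate $t=2(x-y_j)/\delta(y_j)\in[0,1/2)$.

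Consider piecewise polynomials $g$ and $h$ given on cell $j$ by $\sum_{l=0}^dg_{jl}t^l$ and $\sum_{l=0}^dh_{jl}t^l$. Identifying them with their coefficient vectors, define the polytopes
$$
\mathcal G=\Big\{g:\ e^{-2L}\le g_{j0}\le e^{2L}\text{ and }\sum_{l\ge1}|g_{jl}|\le\tfrac12g_{j0}\text{ for all }j,\quad\sum_i\lambda_ig(x_i)\le1\Big\},
$$
$$
\mathcal H=\Big\{h:\ |h_{j0}|\le L\text{ and }\sum_{l\ge1}|h_{jl}|\le1\text{ for all }j\Big\}.
$$
With $q_i=\lambda_ig(x_i)$ and $w_i=\lambda_ie^{h(x_i)}$, put
$$
\mathcal L(g,h)=\kappa+\sum_i\lambda_ih(x_i)-\log\operatorname{tr}\sigma(q,w).
$$

**Theorem 6.2.** For the entanglement fidelity distortion with $\rho\succ0$, $\kappa>0$, $\Lambda$ as in (10) and $d\ge1$, the sets $\mathcal G$ and $\mathcal H$ have dimension $O(\Lambda^3d)$. The function $\mathcal L$ is convex in $g$ and concave in $h$, and
$$
\Big|\min_{g\in\mathcal G}\max_{h\in\mathcal H}\mathcal L(g,h)-\tilde R(\kappa)\Big|\le4^{-d}.
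$$

*Proof.* Regard $\mathcal L$ as a function of arbitrary vectors $q>0$ and $\log w$. It is convex in $q$ by Lieb's theorem, and concave in $\log w$ by convexity of $\log\operatorname{tr}\exp$. At the solution, its value is $\tilde R(\kappa)$ by (4). Its derivative there is $\lambda_i-(\sigma_R^*)_{ii}=0$ with respect to $\log w_i$, and $-(\sigma_B^*)_{ii}/q_i=-1$ with respect to $q_i$. Therefore
$$
\mathcal L(g^*,h)\le\tilde R(\kappa)\le\mathcal L(g,h^*)\qquad\text{for all }g\in\mathcal G,\ h\in\mathcal H.\tag{20}
$$

In the coordinate $t$, the disc of Lemma 6.1 around $y_j$ is $|t|\le2$. By Cauchy's estimate, the Taylor coefficients of order $l\ge1$ of $g^*/g^*(y_j)$ and $h^*$ have modulus at most $2^{-l}/10$. Truncation at degree $d$ thus has error at most $\eta=4^{-d}/30$ on the cell.

Let $\hat h$ be the truncation of $h^*$, and let $\hat g$ be the truncation of $g^*$ divided by $1+\eta$. Then $\hat g\in\mathcal G$ and $\hat h\in\mathcal H$, with $|\log(\hat g/g^*)|\le3\eta$ and $|\hat h-h^*|\le\eta$. In the supremum norm, $\mathcal L$ is $1$-Lipschitz in $\log g$ and $2$-Lipschitz in $h$. By (20),
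$$
\tilde R(\kappa)-2\eta\le\min_{\mathcal G}\mathcal L(\cdot,\hat h)\le\min_{\mathcal G}\max_{\mathcal H}\mathcal L\le\max_{\mathcal H}\mathcal L(\hat g,\cdot)\le\tilde R(\kappa)+3\eta .\qquad∎
$$

### 6.2 Solving the reduced problem

We count operations on real numbers. Arithmetic, comparisons, square roots, and scalar exponentials and logarithms have unit cost. Take $d=\lceil\Lambda\rceil$, so that there are $O(\Lambda^4)$ variables. Apart from its extreme eigenvalues, the source will enter only through the moments
$$
\mathsf m_{jl}=\sum_{i:\ x_i\in[y_j,y_{j+1})}\lambda_it_i^l,
$$
where $t_i$ is the local coordinate of $x_i$.

**Lemma 6.3.** For every constant $C$ there is a constant $C'$ with the following property. Given the moments with $l\le C'\Lambda^2$, the value and gradient of $\mathcal L$ at any point of $\mathcal G\times\mathcal H$ can be computed to within $e^{-C\Lambda}$ in $\operatorname{poly}(\Lambda)$ operations.

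*Proof.* Call an error *negligible* if it can be made at most $e^{-C_1\Lambda}$, for any prescribed constant $C_1$, by enlarging the constants in the degrees below. We first evaluate $\mathcal L$ on the larger set $\mathcal U$ defined by
$$
e^{-3L}\le g_{j0}\le e^{3L},\qquad\sum_{l\ge1}|g_{jl}|\le\tfrac34g_{j0},\qquad|h_{j0}|\le2L,\qquad\sum_{l\ge1}|h_{jl}|\le2 .
$$
The block structure gives
$$
\operatorname{tr}\sigma(q,w)=\Big(\sum_i\lambda_ig(x_i)\Big)\Big(\sum_i\lambda_ie^{h(x_i)}\Big)+\big(\operatorname{tr}e^H-\operatorname{tr}e^A\big).\tag{21}
$$
On $\mathcal U$, the first term is at least $e^{-O(\Lambda)}$ and the second is nonnegative. It therefore suffices to compute (21) with negligible absolute error.

On each cell, $e^h$ and $a=2\log\lambda_{\max}-2x+\log g+h$ are holomorphic on $|t|\le1$. They are bounded there by $e^{O(\Lambda)}$ and $O(\Lambda)$, respectively. Their Taylor polynomials of degree $O(\Lambda)$ can be found by power series arithmetic and have negligible error on $[0,1/2]$. So the first term of (21), like $\sum_i\lambda_ih(x_i)$, can be computed from the moments.

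For the second term, recall that $n\le e^\Lambda$ and that $A$ and $H$ have operator norm $O(\Lambda)$. With negligible error, we may replace $a$ by its piecewise Taylor polynomial and truncate both exponential series at an order $J=O(\Lambda)$. The matrix determinant lemma gives the formal identity
$$
\sum_{p\ge1}\frac{z^p}p\big(\operatorname{tr}H^p-\operatorname{tr}A^p\big)=-\log\frac{\det(\mathbb I-zH)}{\det(\mathbb I-zA)}=-\log\Big(1-\kappa\sum_{l\ge0}z^{l+1}\sum_i\lambda_ia_i^l\Big).
$$
We therefore need only the sums $\sum_i\lambda_ia_i^l$ with $l<J$. Each is a linear combination of moments of order $O(\Lambda^2)$, and all these steps take $\operatorname{poly}(\Lambda)$ operations.

The set $\mathcal U$ contains an $e^{-O(\Lambda)}$-neighborhood of $\mathcal G\times\mathcal H$. The first and second derivatives of $\log\operatorname{tr}\exp$ in a direction $Z$ are bounded by $\|Z\|_\infty$ and $\|Z\|_\infty^2$. Since $g\ge e^{-O(\Lambda)}$, the second derivatives of $\mathcal L$ on $\mathcal U$ are at most $e^{O(\Lambda)}$. Finite differences thus give the gradient with negligible error. ∎

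We use the ellipsoid method [20] in the following standard form, which allows for oracle errors.

**Lemma 6.4.** Let $\mathcal K\subset\mathbb R^N$, $N\ge2$, be a compact convex set with a separation oracle. Suppose that it contains a ball of radius $r_0$ and lies in a given ball of radius $r_1$. Let $\phi$ be continuous and convex on $\mathcal K$, with $\max\phi-\min\phi\le V$, and let $0<\eta\le V$. Suppose that an oracle returns, for each $x\in\mathcal K$, an affine function $\ell_x\le\phi$ on $\mathcal K$ with $\ell_x(x)\ge\phi(x)-\eta$.

Then $O(N^2\log(2r_1V/(r_0\eta)))$ oracle calls, with $O(N^2)$ further operations each, produce $x\in\mathcal K$ such that $|\ell_x(x)-\min\phi|\le\eta$ and $\phi(x)\le\min\phi+2\eta$.

*Proof.* See Appendix A.2. ∎

**Theorem 6.5.** Let $\rho$ be any $n$-dimensional state, given by a list of $r\le n$ eigenvalues with multiplicities. Let $D\in[0,1]$ and $\varepsilon\in(0,1/2)$. For the entanglement fidelity distortion, a deterministic algorithm computes $R(D)$ to within $\varepsilon$ in
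$$
O\big(r\log^2(n/\varepsilon)\big)+\operatorname{polylog}(n/\varepsilon)
$$
real arithmetic operations. Each further value of $D$ costs $\operatorname{polylog}(n/\varepsilon)$ operations.

*Proof.* It suffices to achieve error $O(\varepsilon)$. We first restrict the range of $\kappa$ in (2). The Araki–Lieb inequality gives $I(\sigma)\ge2S(\rho)-2S(\sigma)$ on $\mathcal C$. The Gibbs principle gives
$$
2S(\sigma)-\kappa\operatorname{tr}[\Delta\sigma]\le2\log\operatorname{tr}e^{-\kappa\Delta/2}\le2n^2e^{-\kappa/2}.
$$
Since $\psi\psi^\dagger$ is feasible, we obtain
$$
2S(\rho)-2n^2e^{-\kappa/2}\le\tilde R(\kappa)\le2S(\rho).
$$
Also, $\tilde R(\kappa)-\kappa D$ is concave and $1$-Lipschitz in $\kappa$. Restricting (2) to $\kappa\in[\varepsilon,\kappa_+]$, where $\kappa_+=2\log(2n^2/\varepsilon)$, therefore changes its value by at most $\varepsilon$.

Next, replace $\rho$ by $(1-\gamma)\rho+\gamma\mathbb I/n$ with $\gamma=(\varepsilon/n)^4$. The two purifications have overlap at least $\sqrt{1-\gamma}$, so their trace distance is at most $\sqrt\gamma$. Apply the same channel to both and use Fannes' inequality. The two objective values, each with its own distortion matrix, differ by
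$$
O\big(\sqrt\gamma\,(\kappa_++\log(n/\gamma))\big)=O(\varepsilon).
$$
The same bound holds for their minima over channels. For the new source, a single $\Lambda=\Theta(\log(n/\varepsilon))$ satisfies (10) for all $\kappa\in[\varepsilon,\kappa_+]$, and $\Lambda e^{-\Lambda}=O(\varepsilon)$.

The mesh does not depend on $\kappa$ or $D$. Locate each eigenvalue in the mesh by bisection, and add its contribution to the $O(\Lambda^2)$ moments of its cell. This takes $O(r\Lambda^2)+\operatorname{poly}(\Lambda)$ operations. The spectrum is not read again.

Now fix $\kappa$ and put $\eta=e^{-\Lambda}$. The sets $\mathcal G$ and $\mathcal H$ contain balls of radius $1/\operatorname{poly}(\Lambda)$ around the constant functions $1/2$ and $0$. They lie in balls of radius $e^{O(\Lambda)}$, and the moments give separation oracles of cost $\operatorname{poly}(\Lambda)$. Moreover, $|\mathcal L|=O(\Lambda)$ on $\mathcal G\times\mathcal H$.

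By Lemma 6.3, we can compute tangent planes of $\mathcal L(\cdot,h)$ and $-\mathcal L(g,\cdot)$ with uniform error at most $\eta/2$ on these sets. Lowering them by $\eta/2$ gives oracles of the kind required in Lemma 6.4.

For a given $g$, Lemma 6.4 finds $h\in\mathcal H$ with $\mathcal L(g,h)\ge\phi(g)-2\eta$, where $\phi(g)=\max_{\mathcal H}\mathcal L(g,\cdot)$. The affine minorant of $\mathcal L(\cdot,h)$ at $g$ is then an oracle answer for $\phi$ with error $3\eta$. A second application of Lemma 6.4 computes $\min_{\mathcal G}\phi$ to within $3\eta$. By Theorem 6.2, we obtain $\tilde R(\kappa)$ to within $4\eta$ in $\operatorname{poly}(\Lambda)$ operations.

Finally, maximize $\tilde R(\kappa)-\kappa D$ over $[\varepsilon,\kappa_+]$ by ternary search. By concavity, discarding the outer third next to the smaller computed value lowers the maximum by at most $8\eta$. After $O(\Lambda)$ steps the interval has length at most $\varepsilon$. The total error is $O(\varepsilon+\Lambda\eta)=O(\varepsilon)$. ∎

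**Remark 6.6.** For an unsorted list of $n$ eigenvalues, the dependence on $n$ is optimal among deterministic algorithms up to logarithmic factors. Indeed, $R(0)=2S(\rho)$. If half of the entries of the uniform spectrum are left unread, moving their mass onto one of them changes $R(0)$ by at least $\log(n/2)$.

On the other hand, a tensor power of $N$ identical qubit states has at most $N+1$ distinct eigenvalues. Its rate-distortion function for the entanglement fidelity of the whole block can thus be computed in $\operatorname{poly}(N,\log(1/\varepsilon))$ operations.

## 7 Concluding remarks

For irreducible distortion matrices, the sublinear guarantee of [3] improves to a global linear one with no change to the algorithm. For the entanglement fidelity distortion, the rate-distortion function can be computed in time nearly linear in the length of the spectrum and polylogarithmic in $1/\varepsilon$.

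Three limitations remain. The rate in Theorem 5.1 depends on the solution through $\mu$ and $\beta$, and we have made it explicit only for the entanglement fidelity distortion. Distortion matrices with classical output are reducible, so the theorem does not cover them. Finally, Theorem 6.5 is a complexity bound for the value $R(D)$ in real arithmetic. Its polylogarithmic term has a large exponent, and we have not implemented the method. Replacing the nested ellipsoid method by a practical solver for the problem in Theorem 6.2 is a natural next step.

## A Background proofs

### A.1 Proof of Lemma 2.2

We claim that, for $p\ge0$ and $q>0$,
$$
p\log(p/q)-p+q\le\big(2+\max\{0,\log(p/q)\}\big)(\sqrt p-\sqrt q)^2.\tag{22}
$$
The case $p=0$ is clear. Otherwise put $z=\sqrt{p/q}$.

For $z\le1$, (22) says that $3-4/z+1/z^2-2\log z\ge0$. This function vanishes at $z=1$ and has derivative $-2(z-1)^2/z^3\le0$, so the claim holds.

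For $z\ge1$, (22) says that $2(2z-1)\log z\le(3z-1)(z-1)$. This follows from $2\log z\le z-1/z$ and $(2z-1)(z+1)\le z(3z-1)$.

Now let $(p_i,u_i)$ and $(q_j,u_j')$ be the eigenpairs of $\omega$ and $\tau$. Apply (22) to $(p_i,q_j)$, use $p_i/q_j\le1/\lambda_{\min}(\tau)$, and sum with weights $|u_i^\dagger u_j'|^2$. ∎

### A.2 Proof of Lemma 6.4

Run the central-cut ellipsoid method from the given ball. At a center outside $\mathcal K$, cut with a separating hyperplane. At a center $x\in\mathcal K$, keep the halfspace $\{y:\ell_x(y)\le\ell_x(x)\}$. If $\ell_x$ is constant, then $\ell_x(x)\le\min\phi$ and we stop. Each step multiplies the volume by at most $e^{-1/(2N+2)}$ [20].

Let $x^*$ be a minimizer. The set $\mathcal K'=x^*+(\eta/V)(\mathcal K-x^*)$ contains a ball of radius $\eta r_0/V$, and $\phi\le\min\phi+\eta$ on it. Within the stated number of steps, some $y\in\mathcal K'$ must be cut off, necessarily at a center $x\in\mathcal K$. Then
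$$
\ell_x(x)<\ell_x(y)\le\phi(y)\le\min\phi+\eta .
$$
Return the feasible center with the smallest value of $\ell_x(x)$. Both conclusions follow from $\ell_x(x)\ge\phi(x)-\eta$. ∎

## References

[1] N. Datta, M.-H. Hsieh and M. M. Wilde. Quantum rate distortion, reverse Shannon theorems, and source-channel separation. *IEEE Trans. Inf. Theory* 59 (2013), 615–630.

[2] M. M. Wilde, N. Datta, M.-H. Hsieh and A. Winter. Quantum rate-distortion coding with auxiliary resources. *IEEE Trans. Inf. Theory* 59 (2013), 6755–6773.

[3] K. He, J. Saunderson and H. Fawzi. Efficient computation of the quantum rate-distortion function. *Quantum* 8 (2024), 1314. arXiv:2309.15919.

[4] R. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inf. Theory* 18 (1972), 460–473.

[5] M. Hayashi. Bregman divergence based em algorithm and its application to classical and quantum rate distortion theory. *IEEE Trans. Inf. Theory* 69 (2023), 3460–3492.

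[6] K. He, J. Saunderson and H. Fawzi. A Bregman proximal perspective on classical and quantum Blahut-Arimoto algorithms. arXiv:2306.04492.

[7] L. Chen, D. Yuan, W. Zhang, H. Wu and H. Wu. An efficient alternating minimization algorithm for computing quantum rate-distortion function. arXiv:2507.19920.

[8] K. He, J. Saunderson and H. Fawzi. Interior point methods for structured quantum relative entropy optimization problems. arXiv:2407.00241.

[9] N. Ramakrishnan, R. Iten, V. B. Scholz and M. Berta. Computing quantum channel capacities. *IEEE Trans. Inf. Theory* 67 (2021), 946–960.

[10] J. Han and Y. Li. Convergence analysis of the quantum Blahut-Arimoto algorithm and the contraction coefficient of qubit amplitude-damping channels. arXiv:2610.29373.

[11] D. Sutter, M. Berta and M. Tomamichel. Multivariate trace inequalities. *Commun. Math. Phys.* 352 (2017), 37–58. arXiv:1604.03023.

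[12] D. Petz. Monotonicity of quantum relative entropy revisited. *Rev. Math. Phys.* 15 (2003), 79–91.

[13] E. A. Carlen and A. Vershynina. Recovery map stability for the data processing inequality. *J. Phys. A* 53 (2020), 035204.

[14] E. A. Carlen and E. H. Lieb. Remainder terms for some quantum entropy inequalities. *J. Math. Phys.* 55 (2014), 042201.

[15] M. M. Wilde. *Quantum Information Theory*, 2nd edition. Cambridge University Press, 2017.

[16] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[17] E. H. Lieb. Convex trace functions and the Wigner-Yanase-Dyson conjecture. *Adv. Math.* 11 (1973), 267–288.

[18] L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli* 4 (1998), 329–375.

[19] M. Nussbaum and A. Szkoła. The Chernoff lower bound for symmetric quantum hypothesis testing. *Ann. Statist.* 37 (2009), 1040–1057.

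[20] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
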